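# Polynomial Strategies Need Degree Ω(√n) in the Near-critical Cinderella-Stepmother Game with an Even Number n of Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Template-based synthesis solves a reachability game by searching for a strategy and a ranking certificate that are polynomials of a chosen degree. Its main case study is the five-bucket Cinderella-Stepmother game at distance $\epsilon$ from the critical capacity. We study how the degree must grow with the number $n$ of buckets, for even $n$ and $0<\epsilon\le1$. We prove two results. First, a winning polynomial strategy, which must prescribe a legal move at every non-overflowing state, has degree $\Omega(\min\{\sqrt n,\epsilon^{-1/2}\})$. The bound also applies to the synthesis method after any fixed number of attractor steps. Second, there are winning polynomial strategies of degree $O(\sqrt n\log^5(n/\epsilon))$ and of degree $(\epsilon^{-1}\log n)^{O(1)}$. These upper bounds concern strategies only, not certificates. For $\epsilon=1/n$, the least degree of a winning strategy is therefore $\sqrt n$ up to logarithmic factors, and the method needs templates with $2^{\Omega(\sqrt n\log n)}$ unknowns. No complexity assumption is used.

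## 1 Introduction

Reachability games over real variables model controller synthesis and planning against an adversary. Solving them is undecidable in general, so algorithms restrict either the games or the solutions. Chatterjee, Goharshady, Karrabi, Seeliger and Žikelić [2026] restrict the solutions. They search for a memoryless strategy and a ranking certificate among polynomials of degree at most $D$. Their running time is stated for fixed $D$, and their completeness theorem asks for $D$ to be large enough. The reach of the method thus depends on how large $D$ has to be.

Their central example is the Cinderella-Stepmother game [Bodlaender et al., 2012] with five buckets of capacity $2-\epsilon$. Here the degree of the strategy is no obstacle. The Stepmother wins by always pouring $\epsilon/3$ into bucket 1 and the rest into bucket 3: Cinderella must eventually empty bucket 1, and then bucket 3 overflows. Their appendix suggests that other games might need large degrees, and reports that none of their benchmarks did. We show that this same game does, once it has more buckets.

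***Contributions.*** Let $n\ge4$ be even, and let the capacity be $\epsilon\in(0,1]$ below the critical one.

- *Lower bound.* Every winning polynomial strategy has degree $\Omega(\min\{\sqrt n,\epsilon^{-1/2}\})$ (Section 3).
- *Upper bounds.* Degree $O(\sqrt n\log^5(n/\epsilon))$ suffices for a winning strategy, and so does degree $(\epsilon^{-1}\log n)^{O(1)}$ (Section 4).
- *Synthesis.* For $\epsilon\le1/n$, the method of Chatterjee et al. cannot succeed with fewer than $2^{\Omega(\sqrt n\log n)}$ template unknowns, even after a fixed number of applications of its $\mathit{pre}$ heuristic (Section 5).

***Novelty and limitations.*** We know of no earlier degree lower bound for this game. Ours is tight up to logarithmic factors when $n^{-O(1)}\le\epsilon\le1/n$. For larger $\epsilon$, the second upper bound shows that a dependence on $\epsilon$ is unavoidable, but we do not determine its exponent. We do not construct polynomial certificates for our strategies, so the synthesis method may need a still larger degree. The lower bound is asymptotic and says nothing about small $n$.

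***Related work.*** The five-bucket game is a standard benchmark [Beyene et al., 2014; Farzan and Kincaid, 2018; Samuel et al., 2021]. For even $n$, it is essentially the cup game. The harmonic filling strategy and the analysis of greedy emptying go back to Dietz and Sleator [1987]; see Bodlaender et al. [2012] for the bucket version. Later work limits what the players can observe [Bender et al., 2019; Jasińska et al., 2026], whereas we limit the algebraic form of a strategy. Forcing Cinderella's hand with a slowly filling bucket is an idea from bamboo garden trimming [Gąsieniec et al., 2017].

Our use of Markov's inequality follows Nisan and Szegedy [1994]. Our Chebyshev sampler is the polynomial counterpart of small-error quantum search [Buhrman et al., 1999]. Zhao et al. [2026] prove degree lower bounds for Lyapunov functions. Those concern certificates for dynamical systems, while our bound concerns the strategy itself.

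## 2 Preliminaries

***The game.*** There are $n=2m\ge4$ buckets on a ring, initially empty. A *state* is the vector $b\in\mathbb R^n_{\ge0}$ of levels at the Stepmother's turn. She adds a *pour* from $\Delta=\{p\ge0:\sum_ip_i=1\}$ and wins if some level exceeds $U$. Otherwise Cinderella empties two neighbouring buckets. With $H_k=1+\frac12+\dots+\frac1k$, we write

$$U^*=1+H_{m-1},\qquad U=U^*-\epsilon,\qquad u_k=U-H_k,$$

where $0<\epsilon\le1$. Note that $ku_k+1=ku_{k-1}$ and $u_{m-1}=1-\epsilon$.

***Cups.*** Cup $j$ is the pair of buckets $\{2j-1,2j\}$. Its *load* is the larger of their two levels. Let $T_k(b)$ be the sum of the $k$ largest loads, and let $X_k(b)=T_k(b)-ku_k$. A *greedy* move empties a cup of largest load.

**Lemma 1.** *Let $b'$ arise from $b$ by a pour followed by emptying a cup, whose load after the pour is $\rho$. For $1\le k<m$,*

$$X_k(b')\le X_{k+1}(b)-(\rho-u_k),\qquad X_m(b')=X_{m-1}(b')+\epsilon.\tag{1}$$

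*If the move is greedy, then also*

$$X_k(b')/k\le X_{k+1}(b)/(k+1).\tag{2}$$

*Proof.* Choose $k$ fullest cups of $b'$ other than the emptied one. This shows $T_k(b')+\rho\le T_{k+1}(b)+1$. For a greedy move we also have $\rho\ge T_k(b')/k$. Finally, $T_m(b')=T_{m-1}(b')$. Now substitute the definition of $X_k$. ∎

Greedy play therefore preserves the conditions $X_k\le k\epsilon$ for $1\le k\le m$. They hold initially, so no level ever exceeds $U^*$. The Stepmother wins below $U^*$, which is why $U^*$ is the *critical capacity*.

For $1\le r<m$, let

$$Q_r=\{b\ge0: X_1(b),\dots,X_r(b)\le0\}.$$

This set is convex and contains $[0,u_r]^n$. All its states have levels at most $U-1$. By (2), Cinderella can survive $r$ pours from any state of $Q_r$.

**Definition 2 (Polynomial strategies).** A polynomial map $p:\mathbb R^n\to\mathbb R^n$ is a *winning strategy* if $p([0,U]^n)\subseteq\Delta$ and every play from the empty state with pours $p(b)$ overflows. It is *$r$-winning* if $p(Q_r)\subseteq\Delta$ and every such play reaches a state outside $Q_r$.

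A winning strategy is $r$-winning for every $r<m$. The weaker notion covers strategies that leave their last $r$ moves to an attractor computation.

***Problem statement.*** Determine the least $D\ge1$ for which a winning strategy of degree at most $D$ exists. We denote it by $D(n,\epsilon)$.

## 3 A Degree Lower Bound

***Motivation: searching for the last bucket.*** Near the critical capacity, the Stepmother has to raise many cups evenly while Cinderella removes them one by one. In the end she must pour into the cup that is left. Locating it is a search problem, and bounded polynomials need degree about $\sqrt K$ to search among $K$ items. Two challenges stand between this idea and a proof.

1. *The Stepmother can take notes.* She may put small amounts of water into unused buckets to record where the surviving cups are. Section 4 shows that this really helps.
2. *Cinderella must be unpredictable.* The Stepmother can steer a greedy opponent through arbitrarily small differences in load. A non-greedy opponent, however, risks giving her an advantage.

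**Theorem 3 (Lower bound).** *For each $r\ge1$ there is $c_r>0$ with the following property. Let $n>2r$ be even and $0<\epsilon\le1$. If there is an $r$-winning strategy of degree at most $D$, where $D\ge1$, then*

$$D\ge c_r\min\{\sqrt n,\ \epsilon^{-1/2}\}.$$

*In particular, $D(n,\epsilon)=\Omega(\min\{\sqrt n,\epsilon^{-1/2}\})$.*

***Proof overview.*** Step 1 finds a point of the play with $K=\Theta(\min\{n,1/\epsilon\})$ nearly equal cups, after which the Stepmother can never restart. In Step 2, Cinderella empties these cups in random order. The Stepmother's lead is then a supermartingale, which limits the water she can spend on notes. Step 3 shows that notes legible to a low-degree polynomial reveal only $O(1)$ bits about the last cup. Step 4 shows that, for fixed notes, such a polynomial can find only $O(D^2)$ cups. The full proof is in Appendix A.

## 4 Winning Strategies of Low Degree

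**Theorem 4 (Upper bounds).** *For even $n\ge4$ and $0<\epsilon\le1$:*

1. $D(n,\epsilon)=O(\sqrt n\log^5(n/\epsilon))$;
2. $D(n,\epsilon)\le(\epsilon^{-1}\log_2 n)^{O(1)}$.

Both parts start from a discontinuous strategy and smooth it. The first strategy searches for the cups it needs in every round. The second stores a list of them in the water levels of spare buckets. The proofs are in Appendix B.

## 5 Consequences for Template-based Synthesis

The method of Chatterjee et al. [2026] looks for a polynomial $\sigma$ giving the levels after the Stepmother's move, together with a polynomial ranking certificate $f$. At each non-target state with $f\ge0$, the move $\sigma$ must be legal. This move, and every move of Cinderella from such a state, must lower $f$ by at least 1 and keep it non-negative. Also, $f\ge0$ initially. Their $\mathit{pre}$ heuristic adds to the target some states from which an overflow can be forced within $r$ further pours, with $r=1$ in their implementation.

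**Corollary 5.** *Fix $r\ge1$, and let $n$ be even and $0<\epsilon\le1/n$. Enlarge the target by any states from which the Stepmother can force an overflow within $r$ further pours. Then the method can succeed only with degree $D=\Omega(\sqrt n)$, so its templates have $2^{\Omega(\sqrt n\log n)}$ unknowns.*

*Proof.* No state of $Q_r$ is a target. Neither is a position of Cinderella that lies between two consecutive states in $Q_r$. Hence $f$ takes no value in $[0,1)$ on $Q_r$. Since $Q_r$ is connected and $f(0)\ge0$, we get $f\ge1$ throughout $Q_r$. So $p(b)=\sigma(b)-b$ is a legal pour on all of $Q_r$.

The certificate forces every play to reach the target, and hence to leave $Q_r$. Thus $p$ is $r$-winning, and Theorem 3 applies. A template has $\binom{n+D}{D}$ coefficients. This number increases with $D$ and is at least $(n/D)^D$. ∎

The precision $1/n$ is a natural one, since the critical capacities for $n$ and $n-2$ buckets differ by $2/(n-2)$. The corollary does not conflict with running-time bounds for fixed $D$. It shows that no fixed $D$ covers this family.

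## 6 Conclusion

For even $n$ and precision $1/n$, the Stepmother's polynomial strategies need degree $\sqrt n$ up to logarithmic factors. The obstacle lies in the strategy, so better certificates or solvers cannot remove it. Two questions remain: the exact exponent of $1/\epsilon$ when $\epsilon\gg1/n$, and the least degree of a strategy and a ranking certificate together.

## A Proof of Theorem 3

We use two classical inequalities.

- *Markov's polynomial inequality.* A polynomial $g:[0,1]\to[0,1]$ of degree at most $d$ satisfies $|g'|\le d^2$ on $[0,1]$.
- *Han's inequality* [Cover and Thomas, 2006]. For exchangeable discrete random variables, $\mathsf H(Z_1,\dots,Z_{\ell-1})/(\ell-1)\ge\mathsf H(Z_1,\dots,Z_\ell)/\ell$. Entropy $\mathsf H$ is measured in nats.

Let $p$ be $r$-winning of degree at most $D$. Let $P_j=p_{2j-1}+p_{2j}$ be the pour into cup $j$, and let $C=[0,u_r]^n$.

**Lemma 6.** *(a) For $x,x'\in C$, we have $|P_j(x)-P_j(x')|\le2D^2\|x-x'\|_\infty/u_r$.*

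*(b) Let $z\in C$, and for each $j$ let $z^j\in C$ differ from $z$ only in cup $j$. Then $\sum_jP_j(z^j)\le(D+1)^2$.*

*Proof.* (a) Markov's inequality on the segment from $x$ to $y\in C$ gives $|\nabla P_j(x)\cdot(y-x)|\le D^2$. Hence $|\nabla P_j(x)\cdot(y-y')|\le2D^2$ for all $y,y'\in C$. So $\|\nabla P_j(x)\|_1\le2D^2/u_r$.

(b) Put each cup into a set $I$ independently with probability $t$. Let $z^I$ agree with $z^j$ on cup $j$ for $j\in I$, and with $z$ elsewhere. Then $g(t)=\mathbb E\sum_{j\in I}P_j(z^I)$ is a polynomial of degree at most $D+1$ that maps $[0,1]$ into $[0,1]$. Moreover, $g'(0)=\sum_jP_j(z^j)$. ∎

Set

$$q=r+1,\qquad N=\min\{m,1/\epsilon\},\qquad K_0=\lfloor N/400\rfloor,\qquad L=8K_0.$$

By choosing $c_r$ small, we may assume that $N$ exceeds any given constant depending on $r$. In particular, $K_0>q$, $L\le m-2$ and $(L+1)\epsilon\le1/8$.

### Step 1: A point of no return

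Call a state *calm* if $X_k\le0$ for $k\le L$ and $X_k\le k\epsilon$ for all $k\le m$. Calm states lie in $Q_r$, and the empty state is calm.

Consider the tree of plays in which the Stepmother follows $p$ and Cinderella empties cups, stopped on leaving $Q_r$. By König's lemma it is finite. Fix a deepest calm node. **No node below it is calm.**

From this node, let Cinderella play greedily until $X_k>0$ for some $k\le r$. By (2), the previous state has $X_{k+1}>0$, and so on backwards. This gives consecutive states $b^L,b^{L-1},\dots,b^k$ below the calm node, with $X_\ell(b^\ell)>0$. Each of them satisfies $X_i\le i\epsilon$ for all $i$.

Let $M_\ell=T_1(b^\ell)-u_\ell>0$. For $\ell<L$, the cup emptied to produce $b^\ell$ had load at least $u_\ell+M_\ell$. So (1) gives

$$X_\ell(b^\ell)\le X_{\ell+1}(b^{\ell+1})-M_\ell,\qquad X_{\ell+1}(b^\ell)\le X_{\ell+2}(b^{\ell+1})-(u_\ell-u_{\ell+1}).$$

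Summing the first inequality over $K_0\le\ell<2K_0$ yields $\sum M_\ell\le2K_0\epsilon$. Choose $K$ in this range with $M_K\le2\epsilon$. Note that $K<L/4$ and $K\epsilon\le1/200$.

Let $S$ be the set of the $K$ fullest cups of $b^K$. Their loads are at most $u_K+2\epsilon$ and sum to more than $Ku_K$. So each is at least $u_K-2K\epsilon\ge u_K-1/4$.

Summing the second inequality over $K\le\ell<L$ yields $X_{K+1}(b^K)\le(L+1)\epsilon-u_K+u_L$. Hence every cup outside $S$ has load at most

$$T_{K+1}(b^K)-T_K(b^K)=X_{K+1}(b^K)-X_K(b^K)+u_K-1\le u_L-7/8.\tag{3}$$

### Step 2: Emptying in random order

Let $J_1,\dots,J_K$ be a uniformly random ordering of $S$, and let $x^K=b^K$. At *stage* $\ell$ the state is $x^\ell$. The cups $J_1,\dots,J_\ell$ are *live* and all others are *dead*. To *play* the stage, the Stepmother pours $p(x^\ell)$ and Cinderella empties $J_\ell$, which gives $x^{\ell-1}$. We use three quantities.

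- The *excess* of a live cup is its load minus $u_\ell$.
- $E_\ell$ is the sum of the excesses.
- The *waste* $w_\ell\ge0$ is 1 minus the increase in total live load caused by the pour.

Stage $\ell$ is *regular* if $0<E_\ell\le1/8$, all excesses lie in $[-1/2,1/4]$, and $w_K+\dots+w_{\ell+1}\le1/8$. Stage $K$ is regular. The process stops, without playing it, at the first irregular stage or at stage $q$.

**Lemma 7.** *Suppose that stages $K,\dots,\ell$ are regular, with $\ell\ge q$. Then $x^\ell\in Q_r$. For a live cup $j$, let $d_j$ be its load after the pour $p(x^\ell)$, minus $u_{\ell-1}$. Then*

$$\textstyle\sum_jd_j=E_\ell-w_\ell>0,\qquad d_j<E_\ell-w_\ell\ \text{ for every live } j.$$

*Proof.* By (3) and the bound on waste, dead cups have load at most $u_L-3/4$. So the live cups are the $\ell$ fullest. We bound $X_k(x^\ell)$ in three ranges.

*For $k<\ell$, we have $X_k\le0$.* Indeed, $ku_k-ku_\ell\ge k(\ell-k)/\ell$, while

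$$T_k-ku_\ell\le\min\{k/4,\ 1/8+(\ell-k)/2\}.$$

The first term of the minimum suffices if $k\le3\ell/4$, and the second suffices otherwise. In particular, $x^\ell\in Q_r$.

*For $\ell<k\le L+1$, we have $X_k\le0$.* We have $u_i-u_L\ge(L-i)/L$ for $i\le L$. Since $\ell<L/4$, the mean of these lower bounds over $\ell\le i<k$ is at least $3/8$. Therefore

$$X_k\le E_\ell+\sum_{i=\ell}^{k-1}\Big(\frac14-(u_i-u_L)\Big)\le\frac18-\frac{k-\ell}8\le0.$$

*For $k>L$, we have $X_k\le k\epsilon$.* This holds at stage $K$. Every cup emptied since then had load at least $u_K-1/2\ge u_L+1/4\ge u_k+\epsilon$. So (1) preserves these inequalities.

Now consider the greedy reply to the pour $p(x^\ell)$. By (2) and (1), the resulting state meets every condition for being calm, except possibly $X_{\ell-1}\le0$. It is not calm. So after the pour, the cups ranked $2,\dots,\ell$ have total load above $(\ell-1)u_{\ell-1}$.

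The $\ell$ fullest cups then have total load above $\ell u_{\ell-1}=\ell u_\ell+1$. Before the pour, their total was above $\ell u_\ell$. But any $\ell$ cups other than the live ones had total at most

$$\ell u_\ell+\tfrac18-(u_\ell-\tfrac12)+(u_L-\tfrac34)<\ell u_\ell.$$

So the $\ell$ fullest cups are the live ones, and $\sum_id_i-d_j>0$ for each live $j$. Summing over $j$ gives $\sum_id_i>0$. The identity for this sum follows from $\ell u_{\ell-1}=\ell u_\ell+1$. ∎

When stage $\ell$ is played, the $d_j$ of the remaining cups become the new excesses. They are below $1/8$, and

$$E_{\ell-1}=E_\ell-w_\ell-d_{J_\ell}>0.$$

Put $s_\ell=E_\ell/\ell$. Given the past, $J_\ell$ is uniform among the live cups, so the conditional mean of $s_{\ell-1}$ is $s_\ell-w_\ell/\ell$. Thus $s$, frozen when the process stops, is a positive supermartingale with $s_K\le\epsilon$. It follows that

$$\mathbb E\sum_{\ell\text{ played}}\frac{w_\ell}{\ell}\le\epsilon,\qquad\Pr[\max_\ell s_\ell>t]\le\epsilon/t\quad(t>0).\tag{4}$$

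Regularity can fail in only three ways.

1. *Some $E_\ell$ exceeds $1/8$.* By (4), this has probability at most $8K\epsilon$.
2. *The total waste exceeds $1/8$.* By (4), this also has probability at most $8K\epsilon$.
3. *Some excess falls below $-1/2$.* Call a played stage *lagging* if some $d_j<-1/4$. In such a stage, Cinderella empties such a cup with probability at least $1/\ell$, which ends the process by failure 1. Hence $\mathbb E\sum_{\text{lagging}}1/\ell\le8K\epsilon$. An excess starts at $-1/4$ or more and drops by at most $1/\ell$ in stage $\ell$. So failure 3 forces $\sum_{\text{lagging}}1/\ell>1/4$, which has probability at most $32K\epsilon$.

Say that the process *succeeds* if stages $K,\dots,q$ are regular and $\max s_\ell\le4\epsilon$. This has probability at least $1-48K\epsilon-1/4\ge1/2$.

Let $\eta=4q(q+1)\epsilon$. As $N$ is large, $\eta\le1/(8q)$. On success, apply Lemma 7 at stages $q+1$ and $q$. The excesses at stage $q$, and the numbers $d_j$ at stage $q$, have positive sums and are each at most $4(q+1)\epsilon$. So all of them have absolute value at most $\eta$. Since $u_{q-1}-u_q=1/q$, success implies

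$$x^q\in C,\qquad P_{J_1}(x^q)\ge\frac1q-2\eta\ge\frac3{4q}.\tag{5}$$

### Step 3: The notes carry little information

We track the waste with at most $2n$ counters. Each bucket has a counter for the water it receives while its cup is dead. Each cup of $S$ has a counter for the growth of its smaller level while it is live. In a played stage $\ell$, the counters grow by exactly $w_\ell$ in total.

Let $\delta=\eta\ln n$. For $\xi\in[0,1)$, round a counter value $c$ to $\lfloor\xi+c/\delta\rfloor$. Let $A_\ell$ be the vector of increments of the rounded values in stage $\ell$, with $A_\ell=0$ if the stage is not played. For uniform $\xi$, the mean of $\lfloor\xi+t\rfloor$ is $t$. So by (4) we can fix $\xi$ such that

$$\sum_\ell\mathbb E\|A_\ell\|_1/\ell\le\epsilon/\delta\le1/\ln n.$$

Compare $A_\ell$ with a vector of independent geometric variables of ratio $n^{-2}$. Gibbs' inequality gives $\mathsf H(A_\ell)\le2\ln n\cdot\mathbb E\|A_\ell\|_1+4/n$. Therefore

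$$\sum_\ell\mathsf H(A_\ell)/\ell\le2+4K/n\le3.$$

Let $B_\ell=(A_K,\dots,A_\ell)$, with $B_{K+1}$ empty, and define

$$h_\ell=\mathsf H(J_1,\dots,J_\ell\mid B_{\ell+1})/\ell.$$

Then $h_K=\ln(K!)/K\ge\ln K-1$. The vector $B_\ell$ is determined by $J_{\ell+1},\dots,J_K$, so $J_1,\dots,J_\ell$ are exchangeable given $B_\ell$. Han's inequality yields

$$h_{\ell-1}\ge\mathsf H(J_1,\dots,J_\ell\mid B_\ell)/\ell\ge h_\ell-\mathsf H(A_\ell)/\ell.$$

Hence $h_q\ge\ln K-4$.

Let $Y$ consist of $B_{q+1}$, the cups $J_2,\dots,J_q$, and one bit for each of these cups naming its fuller bucket in $x^q$. On failure, the bits are set to zero. By the chain rule,

$$\mathsf H(J_1\mid Y)\ge q(\ln K-4)-(q-1)\ln(2K)\ge\ln K-5q.\tag{6}$$

### Step 4: Few cups can be found

From $Y$ we build a point $z\in C$.

- In each of the cups $J_2,\dots,J_q$, the fuller bucket gets $u_q$. The other gets the cup's smaller level in $x^K$, plus $\delta$ times the cup's rounded counter.
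- Every other bucket gets $\delta$ times its rounded counter, plus its level in $x^K$ if its cup is not in $S$.
- All coordinates are then truncated to $[0,u_r]$.

On success, $z$ is within $\delta$ of $x^q$ in every coordinate outside cup $J_1$. As $N$ is large, $u_r\ge\frac12\ln n$. By Lemma 6(a), replacing those coordinates of $x^q$ by the ones of $z$ changes $P_{J_1}$ by at most $4D^2\eta$.

If $4D^2\eta>1/(4q)$, then $D^2>1/(64q^2(q+1)\epsilon)$, and we are done.

Otherwise, let $F(Y)$ be the set of cups $j$ such that $P_j\ge1/(2q)$ at some point of $C$ that differs from $z$ only in cup $j$. By (5), success implies $J_1\in F(Y)$. By Lemma 6(b), $|F(Y)|\le\Phi:=2q(D+1)^2$. Let $\alpha\ge1/2$ be the probability of success. Conditioning on whether the process succeeds gives

$$\mathsf H(J_1\mid Y)\le\ln2+\alpha\ln\Phi+(1-\alpha)\ln K.$$

With (6), this yields $K\le4e^{10q}\Phi$. Since $K\ge N/800$, we conclude that $D\ge c_r\sqrt{2N}$ for a suitable $c_r>0$. This proves the theorem. ∎

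## B Proof of Theorem 4

Both strategies use only the $m$ odd-numbered buckets. In this appendix we call these *cups* and number them $1,\dots,m$. Every move of Cinderella empties exactly one of them.

A map $F:\mathbb R^n\to\Delta$ has *arity* $a$ if it is a sum of functions that each depend on at most $a$ coordinates.

**Lemma 8 (Smoothing).** *Let $\pi$ be a memoryless strategy that, when $U$ is ignored, always raises some level to $U+\epsilon/2$ within $\tau$ rounds. Let $0<\beta\le1$ and $\kappa=\min\{\beta,\epsilon\}/(16\tau)$. Suppose that $F$ has arity $a$ and that $\|F(x)-\pi(b)\|_1\le\kappa$ whenever $b$ is a state of such a play, before that level is reached, and $\|x-b\|_\infty\le\beta$. Then*

$$D(n,\epsilon)=O\big(a\,(U/\beta)^2\log(n/\kappa)\big).$$

*Proof.* For $b\in[0,U]^n$, draw independent $x_i=(U/\mu)\,\mathrm{Bin}(\mu,b_i/U)$ and set $p(b)=\mathbb EF(x)$. Then $p(b)\in\Delta$, and $p$ is a polynomial of degree at most $a\mu$. By Hoeffding's inequality, some $\mu=O((U/\beta)^2\log(n/\kappa))$ ensures $\Pr[\|x-b\|_\infty>\beta/2]\le\kappa$.

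Run $p$ and $\pi$ against the same moves of Cinderella, until the play of $p$ overflows. While their states are within $\beta/2$, their pours differ by at most $3\kappa$ in $\ell_1$. By induction, for $\tau$ rounds the levels differ by at most $3\kappa\tau<\min\{\beta,\epsilon\}/4$. So the play of $p$ overflows. ∎

### Part 1: Searching in every round

***The strategy.*** Let $\lambda=\epsilon/(20mU^*)$. In each round, $\lambda$ goes into cup $m$. We call the remaining $1-\lambda$ a *measure*.

The *lower slot* of a cup is filled if its level is at least $1/4$. Its *upper slot* is filled if its level is at least $3/4$, and then the cup is *full*. We order $2m-1$ slots as follows:

1. the lower slots of cups $m$ and $m-1$;
2. the lower and upper slot of each of the cups $1,\dots,m-2$;
3. the upper slot of cup $m-1$.

The measure is poured by one of two rules.

- *Attack.* This rule applies if the lower slot of cup $m$ is vacant, cup $m-1$ does not have exactly one filled slot, and some cup $j<m$ is full. Split the measure equally among the full cups $j<m$.
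- *Fill.* Otherwise, pour half a measure for each of the first two vacant slots. A half for which no slot is vacant goes to cup $m$.

***Correctness.*** Until the first attack, the filled slots after each pour form a prefix of length at least 2, and every cup $j<m$ holds $0$, $\frac12$ or $1$ measure. Cinderella vacates at most two slots, and these are refilled first. When she empties cup $m$, she vacates only one. If the prefix is incomplete at that moment, cup $m-1$ has exactly one filled slot, so the fill rule applies and the prefix grows.

She must empty cup $m$ every $O(U^*/\lambda)$ rounds, or else it reaches $U^*$. So within $O(mU^*/\lambda)$ rounds the state is $(1,\dots,1,0)$, in measures, and the attack starts.

During the attack, the number of full cups starts at $m-1$ and drops by at most one per round. Some cup therefore reaches $1+H_{m-1}$ measures, which is at least $U+\epsilon/2$. This takes at most $mU^*$ rounds, as each round adds at least $1/m$ measure. Meanwhile cup $m$ collects at most $1/10$, so the attack rule keeps applying.

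Thus $\tau=(n/\epsilon)^{O(1)}$. Every level stays more than $\beta=1/10$ away from the thresholds it is compared with.

***Arity.*** Let $0<\zeta<1/2$, let $C_d$ be the Chebyshev polynomial of degree $d$, and set

$$R(t)=C_d\big(1+\tfrac{1-t}m\big)^2\big/\,C_d\big(1+\tfrac1m\big)^2.$$

Then $R(0)=1$, and $0\le R\le\zeta$ on $[1,2m]$ for some $d=O(\sqrt m\log(1/\zeta))$.

Given at most $2m$ bits $v_i$ with sum $k$, a *sampling call* returns $i$ with probability $v_i(1-R(k))/k$, and "none" with probability $R(k)$. These probabilities are polynomials of degree at most $2d$ in the bits. If some bit is 1, the call returns a uniformly random such index, except with probability $\zeta$.

One call tests for a full cup and samples one uniformly. Binary search finds the first two vacant slots with $O(\log n)$ calls. Let $F(x)$ be the expected pour of this procedure on the slot bits of $x$. The probability of each sequence of answers is a product of $O(\log n)$ of the above polynomials and $O(1)$ slot tests. So $F$ has arity $O(d\log n)$, and its error is $O(\zeta\log n)$.

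Take $\zeta=(\epsilon/n)^{O(1)}$ small enough. Since $U=O(\log n)$, Lemma 8 gives degree $O(\sqrt n\log^5(n/\epsilon))$. ∎

### Part 2: Using buckets as memory

Let $\Lambda=\lceil\log_2n\rceil$ and $g=\lceil c\Lambda/\epsilon\rceil$, for a large constant $c$. We may assume $m\ge g^{10}$, as otherwise Part 1 already gives degree $g^{O(1)}$.

***Memory.*** Reserve $\lfloor m/g\rfloor$ cups as *cells* and one as a *dump*. The other $M\ge m(1-2/g)$ are *work cups*. A cell of level $ig^{-8}$ is blank if $i=0$, and otherwise stores $i\bmod2$. Writing a bit costs at most $2g^{-8}$.

Each round writes at most $g^6$ cells and pours at most $1-1/g$ into work cups. The rest goes to the dump, which is never read. If a cell or the dump reaches $U+\epsilon/2$, the goal is met.

The control state consists of the phase, pointers and counters, and takes $O(\Lambda)$ bits. It is rewritten in two copies in every round, so one copy always survives. Both copies are blank only at the start. The strategy is therefore a function of the current levels.

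***Passes.*** A *drop* is $1/g$ of a liter. A *pass* runs through a list of $\nu$ items and pours drops. A round ends once $g-1$ drops are poured, $g^5$ items are finished, or the list ends. The next round resumes at the same place. So a pass that pours $P$ drops takes at most

$$P/(g-1)+\nu/g^5+1\tag{7}$$

rounds.

***Phase 1: Filling.*** Repeat passes over all work cups, topping each up to $g-2$ drops. An interrupted cup is finished in the next round, even if it was emptied in between.

Cinderella removes at most $g-2$ drops per round. By (7), a pass with $P\ge M$ raises the total by at least $M/(g-1)-M/g^4-g>0$ drops. So one of the first $gM+1$ passes has $P<M$, and the phase ends with the first such pass. That pass takes at most $2M/g$ rounds. Hence at least $M(1-2/g)$ work cups now hold $g-2$ drops, and the others are empty.

***Phase 2: Rising.*** A work cup is *alive* if it is non-empty and on the current list, which initially contains all work cups. Each pass gives one drop to every alive cup.

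Once a pass serves at most $M/g^3$ cups, every later pass records the indices of the cups it serves. It writes them in place into an array with $\Lambda$ cells per entry, and this array is the list for the next pass. An entry with a blank cell is skipped. Thus every move of Cinderella kills at most one alive cup. The phase ends after the first pass that serves at most $g^3$ cups.

Let $k_t$ be the number of alive cups at the start of pass $t$. The pass serves between $k_{t+1}$ and $k_t$ cups. We claim that

$$k_{t+1}\ge k_t\,(1-1/g-7/g^2)\ge k_t/2.\tag{8}$$

Assume this for the earlier passes. Then $k_t\ge g^2$. A recorded list has length at most $k_{t-1}\le2k_t$. The full list is used only if $t\le2$ or $k_{t-2}>M/g^3$, and then $M\le4g^3k_t$. In both cases (7) gives (8).

Each pass raises the alive cups by $1/g$. So if $k$ cups are alive at the end of the phase, they have risen by at least $(1-O(1/g))\ln(k_1/k)$. By (8) we have $g^3/4\le k\le g^3$, and the pass before the last served at most $4g^3\le M/g^3$ cups. Hence the final list is a recorded one, of length at most $g^3$.

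***Phase 3: Finishing.*** In each round, read the whole list and split $1-1/g$ equally among the alive cups. As in Part 1, some cup gains at least $(1-1/g)H_k$.

We have $\ln(k_1/k)\ge H_{k_1}-H_k$ and $k_1\ge m(1-4/g)$. So that cup reaches level at least

$$(1-O(1/g))(1+H_{k_1})\ge U^*-O(\Lambda/g)\ge U+\epsilon/2.$$

The three phases take $\tau=(ng)^{O(1)}$ rounds, since Phase 2 meets the goal if it lasts $gU^*$ passes.

***Arity.*** Each round adaptively reads $O(g^5\Lambda)$ levels. A level that is read either is a multiple of $g^{-8}$, or only needs to be classified as $0$ or at least $1-2/g$. So readings that are accurate to $\beta=g^{-8}/3$ determine the pour exactly.

Let $F$ be the resulting decision tree, which pours into the dump on readings that cannot occur in play. It is a sum over its leaves, so it has arity $O(g^5\Lambda)$. Lemma 8 gives degree $g^{O(1)}$. ∎
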